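\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\tn}[1]{\lVert #1\rVert_\tau}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\begin{document}

\title[Exact Error Asymptotics for Symmetric C-Q Channels]{Exact Error Asymptotics for Symmetric Classical-Quantum Channels with Linearly Independent Outputs}
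\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the optimal average error probability, up to a factor $1+o(1)$, for symmetric classical-quantum channels whose output states have linearly independent supports and whose Gallager function is not linear. The states may be mixed, and phase-shift keyed coherent states are covered. The result holds at every rate strictly between the critical rate and the capacity. It also holds on an open interval just below the critical rate, where it improves the sphere-packing bound exponentially and identifies the reliability function. Without the independence assumption, we determine the optimal error probability between the critical rate and the capacity up to constant factors. The known pre-factor $n^{-\frac12(1+|\Esp'(R)|)}$ is correct there exactly when the channel is nonsingular, and otherwise the pre-factor is $n^{-1/2}$.
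\end{abstract}

\maketitle

\section{Introduction}

Let $\epsilon^*(n,R)$ be the least average error probability of a code with blocklength $n$ and rate $R$. Below the capacity $C$ it decays exponentially, and the rate of decay is the reliability function $E(R)$. For classical channels, the random coding bound \cite{Gal68} and the sphere-packing bound \cite{SGB67} show that $E(R)$ equals the sphere-packing exponent $\Esp(R)$ above the critical rate $\Rcr$. Much less is known below $\Rcr$. For a range of binary symmetric channels, Barg and McGregor \cite{BM05} showed that the random coding exponent remains exact on an interval of lower rates.

The factor in front of the exponential has also been studied closely. For symmetric classical channels above $\Rcr$, Altu\u{g} and Wagner \cite{AW19} proved that its order is $n^{-1/2}$ for so-called singular channels and $n^{-\frac12(1+|\Esp'(R)|)}$ for the others. Honda \cite{Hon15} computed the average error probability of random codes including the constant. To obtain the constant for \emph{optimal} codes, one also needs a converse that loses only a factor $1+o(1)$.

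For classical-quantum (c-q) channels, Burnashev and Holevo \cite{BH98} proved the random coding bound for pure states, and Dalai \cite{Dal13} proved the sphere-packing bound. Cheng, Hsieh and Tomamichel \cite{CHT17} refined the latter for symmetric channels to the order
\begin{equation}\label{eq:CHT}
n^{-\frac12(1+|\Esp'(R)|)}\,\e^{-n\Esp(R)},
\end{equation}
and conjectured that this is optimal. They then treated constant composition codes over general channels \cite{CHT19}. Renes \cite{Ren24} and Li and Yang \cite{LY25} showed that $\Esp(R)$ is achievable above $\Rcr$, and the latter authors list the lower rates as an open problem. Cheng and Liu \cite{CL25} reduced the achievable pre-factor to a constant. These results leave a polynomial gap above $\Rcr$ and an exponential gap below it.

We close the first gap, and the second on an interval of rates, for symmetric channels whose outputs have linearly independent supports. Throughout, we exclude the degenerate channels whose Gallager function is linear. Theorem~\ref{theo:exact} gives a formula, free of any optimization, that equals $(1+o(1))\epsilon^*(n,R)$ for $\Rcr<R<C$ and for $R$ slightly below $\Rcr$. Random codes attain it. Theorem~\ref{theo:order} needs no independence assumption. It determines the order of $\epsilon^*(n,R)$ for $\Rcr<R<C$, and so decides for which symmetric channels \eqref{eq:CHT} has the right order at these rates.

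Our starting point is the block Gram matrix of the code (see, e.g., \cite{Mon07}) and Tyson's two-sided bound on the discrimination error \cite{Tys09}. We remove the factor of two in that bound asymptotically. The main step uses the dual basis familiar from unambiguous discrimination \cite{Che98}: for independent supports, damping the Gram matrix according to Hamming distance is the same as inserting a product operator at the channel output. Below $\Rcr$ we combine this identity with a positivity argument in the spirit of Delsarte's method \cite{Del73}. Linear programming bounds also underlie \cite{BM05}, and were recently related to pure-state channels in \cite{AG26}.

Section~\ref{sec:notation} states the results. Section~\ref{sec:prop} studies the functional that appears in them, and Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:disc} describes what remains open.

\section{Notation and Main Result}\label{sec:notation}

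\subsection{Notation}

A c-q channel assigns to each letter $x$ of a finite set $\mathcal X$ a density operator $W_x$ on a finite-dimensional space $\mathcal H$. We may assume that the supports of the $W_x$ span $\mathcal H$. The channel is \emph{symmetric} if a finite group acts transitively on $\mathcal X$ and $W_{gx}=V_gW_xV_g^\dagger$ for a unitary representation $V$. Cyclic groups give the channels of \cite{CHT17}. An operator on $\mathcal H^{\otimes n}$ is \emph{invariant} if it commutes with all $V_{g_1}\otimes\dots\otimes V_{g_n}$.

For $\bx\in\mathcal X^n$ put $W_\bx=W_{x_1}\otimes\dots\otimes W_{x_n}$. With $M=\lceil\e^{nR}\rceil$, a code is a list $\bx_1,\dots,\bx_M$, and its \emph{total error} is
\[
\cE:=\min_{\text{POVM }\{\Pi_m\}}\ \sum_{m=1}^M\Tr[W_{\bx_m}(1-\Pi_m)].
\]
Thus $\epsilon^*(n,R)$ is the least value of $\cE/M$. Expectations over $x$ or $\bx$ are uniform, and a \emph{random code} has independent uniform codewords. We write $\{Y>c\}$ for a spectral projection, $\Pi^\perp=1-\Pi$, $Y_-\ge0$ for the negative part of $Y$, and $\|\cdot\|_p$ for the Schatten norms. The notation $a_n\sim a_n'$ means $a_n/a_n'\to1$. The notation $a_n\lesssim a_n'$ means $a_n\le ca_n'$ for large $n$, with $c$ depending only on the channel, the rate and the parameter $s$ below.

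Let $P_x$ be the projection onto $\supp W_x$. For a nonzero eigenvalue $\lambda$ of $W_x$, let $P_{x,\lambda}$ be its eigenprojection and let $\bar P_\lambda=\E P_{x,\lambda}$. Define $\bar P^{(n)}_w$ in the same way for the nonzero eigenvalues $w$ of $W_\bx$. We use two properties of a channel.
\begin{itemize}
\item It has \emph{independent supports} if $\sum_x\operatorname{rank}W_x=\dim\mathcal H$. The supports need not be orthogonal.
\item It is \emph{singular} if $\bar P_\lambda\bar P_{\lambda'}=0$ whenever $\lambda\ne\lambda'$. For commuting outputs this is the definition in \cite{AW19}. Every pure-state channel is singular.
\end{itemize}

For $s\ge0$ set
\[
\alpha=\frac1{1+s},\quad A=\E W_x^\alpha,\quad A_n=A^{\otimes n},\quad Z=\Tr A^{1+s},\quad \sigma=\frac{A^{1+s}}Z,\quad E_0(s)=-\log Z .
\]
By convexity and symmetry, the uniform input is optimal in the Gallager function $E_0$. Hence $\Esp(R)=\sup_{s\ge0}\{E_0(s)-sR\}$. The function $E_0$ is real analytic, and it is concave \cite{CH16}. We have $C=E_0'(0)$, $\Rcr=E_0'(1)$ and $R_\infty=\lim_{s\to\infty}E_0'(s)$. We always assume $R_\infty<C$, which says that $E_0$ is not linear. Then $E_0'$ is strictly decreasing, and for $R\in(R_\infty,C)$ the unique solution of $E_0'(s)=R$ is $s=|\Esp'(R)|$.

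We need two random variables. Write $A=\sum_a a\Pi^A_a$ for the spectral decomposition, and let
\begin{align*}
\xi&=\log(a/\lambda^\alpha),&&\text{where $(\lambda,a)$ has probability }\lambda^\alpha a^s\Tr[\bar P_\lambda\Pi^A_a]/Z,\\
\xi'&=\log(\lambda/\lambda'),&&\text{where $(\lambda,\lambda')$ has probability }\e^{E_0(1)}\sqrt{\lambda\lambda'}\Tr[\bar P_\lambda\bar P_{\lambda'}].
\end{align*}
With independent copies, put $\Sigma_n=\log M+\sum_{l=1}^n\xi_l$ and $\Sigma_n'=\sum_{l=1}^n\xi_l'$.

\subsection{Main Result}

Let $\phi(y)=y-\log(1+y)$ and $k_z(w)=w^2/(w^2+z^2)$. Define
\begin{equation}\label{eq:U}
H_z:=M\,\E\,k_z(W_\bx),\qquad U_n(R):=\frac{2}{\pi M}\int_0^\infty\Tr\phi(H_z)\dd z .
\end{equation}

\begin{theo}[Exact Asymptotics]\label{theo:exact}
Let $W$ be a symmetric c-q channel with independent supports and $R_\infty<C$. There is an $R_*\in(R_\infty,\Rcr)$ such that, for every $R\in(R_*,C)$ with $R\ne\Rcr$,
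\[
\epsilon^*(n,R)\sim U_n(R).
\]
The expected error probability of a random code has the same asymptotics. For $R\in(R_*,\Rcr)$,
\begin{equation}\label{eq:low}
\epsilon^*(n,R)\sim\tfrac14\,\E\big[\sech(\Sigma_n'/2)\big]\,\e^{-n(E_0(1)-R)},
\end{equation}
and $E(R)=E_0(1)-R<\Esp(R)$.
\end{theo}

For pure states the constants take a closed form.

\begin{coro}[Explicit Constants]\label{coro}
Suppose that the channel in Theorem~\ref{theo:exact} is singular, for instance a pure-state channel. Then $\epsilon^*(n,R)\sim\frac14\e^{-n(E_0(1)-R)}$ for $R\in(R_*,\Rcr)$. If $R\in(\Rcr,C)$, $s=|\Esp'(R)|$ and $\xi$ is non-lattice, then
\[
\epsilon^*(n,R)\sim\frac{\Gamma(1-s)\,\Gamma(s+\frac12)}{\sqrt\pi\,s(1+s)}\cdot\frac{\e^{-n\Esp(R)}}{\sqrt{2\pi n\Var\xi}} .
\]
If $\xi$ is lattice with maximal span $\varrho$, so that $\Sigma_n\in y_n+\varrho\mathbb Z$, the first fraction is replaced by $\varrho\sum_{j\in\mathbb Z}g_s(y_n+j\varrho)$, where $g_s(y)=\e^{-(1+s)y}(\sqrt{1+\e^y}-1)^2$.
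\end{coro}

The second theorem places no condition on the supports or the ranks.

\begin{theo}[Exact Order]\label{theo:order}
Let $W$ be a symmetric c-q channel, $R\in(R_\infty,C)$ and $s=|\Esp'(R)|$. Put $b_n=1$ if $W$ is singular and $b_n=\sqrt n$ otherwise. Then
\[
\epsilon^*(n,R)\gtrsim b_n^{-s}\,n^{-1/2}\,\e^{-n\Esp(R)} .
\]
If $R>\Rcr$, the reverse inequality also holds. Both statements remain true for the maximal error probability.
\end{theo}

\section{Properties of the Error Functional}\label{sec:prop}

Most operators below depend on $z>0$, and we usually omit this index. For such a family $Y$ write
\[
\tau[Y]=\frac2\pi\int_0^\infty\Tr Y_z\dd z,\qquad \tn Y=\tau[Y^\dagger Y]^{1/2}.
\]
Call a $C^1$ function $f$ \emph{admissible} if it vanishes on $(-\infty,0]$ and, on $[0,\infty)$, its derivative is nondecreasing, concave and at most $\min\{y,1\}$. For Hermitian $Y$ put $N_f(Y)=\tau[f(Y)]^{1/2}$. We drop the index for $f(y)=\phi(\max\{y,0\})$, so that $MU_n(R)=N(H)^2$.

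The functional $N_f^2$ is monotone and convex. Concavity of $f'$ gives $f(y)\ge yf'(y)/2$, so $\sqrt{f(y)}$ is $1$-Lipschitz and $\sqrt{f(y^2)}$ is $2$-Lipschitz. The vectors of ordered eigenvalues and of ordered singular values are $1$-Lipschitz from $\|\cdot\|_2$ to the Euclidean norm \cite{Bha97}. Therefore
\begin{equation}\label{eq:lip}
|N_f(Y)-N_f(Y')|\le\tn{Y-Y'},\qquad |N_f(YY^\dagger)-N_f(Y'Y'^\dagger)|\le2\tn{Y-Y'},
\end{equation}
for Hermitian and for arbitrary families, respectively. Also $N_f(YY^\dagger)=N_f(Y^\dagger Y)$. If $F$ is a family of projections, splitting $H=H^{1/2}FH^{1/2}+H^{1/2}F^\perp H^{1/2}$ gives
\begin{equation}\label{eq:cut}
N_f(H)-\tn{F^\perp HF^\perp}\le N_f(FHF)\le N_f(H).
\end{equation}

Given a code, let $\mathcal K=\bigoplus_m\supp W_{\bx_m}$ be the external orthogonal sum, and let $D=\bigoplus_mW_{\bx_m}>0$ on $\mathcal K$. Let $T_0:\mathcal K\to\mathcal H^{\otimes n}$ be the map that adds the components. Define
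\[
K_z=k_z(D),\qquad T_z=T_0K_z^{1/2},\qquad \Delta_z=T_z^\dagger T_z-K_z .
\]
Then $K$ and $\Delta$ are the block-diagonal and off-diagonal parts of the Gram matrix $T^\dagger T$. Moreover $\Delta\ge-K>-1$ and $T_zT_z^\dagger=\sum_mk_z(W_{\bx_m})$.

\begin{lemm}[Gram Matrix Reduction]\label{lemm:gram}
Every code has the following properties.
\begin{itemize}
\item[(i)] $\cE\le\tau[\phi(\Delta)]\le2\cE$.
\item[(ii)] There is a family $\Xi\ge0$ with $\tau[\Xi]=\cE$ and $\tau[\phi(\Delta+\Xi)]\le\cE$. In particular $N(\Delta)^2\le\cE$.
\item[(iii)] $\tau[\phi(\Delta)]\le N(\Delta)^2+9\tn{\Delta_-}^2$.
\end{itemize}
\end{lemm}
\noindent Item (i) is an integral form of Tyson's bound \cite{Tys09}. All three items are proved in Appendix~\ref{app:gram}.

\begin{lemm}[Tilting]\label{lemm:tilt}
For $s>0$ we have $\E\xi=-E_0'(s)$ and $\Var\xi>0$. For every function $g$,
\begin{equation}\label{eq:tilt}
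\sum_ww\Tr\big[\bar P^{(n)}_wg(MA_n/w^\alpha)\big]=M^sZ^n\,\E\big[\e^{-s\Sigma_n}g(\e^{\Sigma_n})\big].
\end{equation}
\end{lemm}
\begin{proof}
Differentiation gives $\mathrm dZ/\mathrm ds=\Tr[A^{1+s}\log A]-\alpha\E\Tr[A^sW_x^\alpha\log W_x]=Z\,\E\xi$. Eq.~\eqref{eq:tilt} follows from $w=w^\alpha a^s(w^\alpha/a)^s$. Suppose that $\xi=\log c$ is constant. Then each $\bar P_\lambda$ is supported in the eigenspace of $A=\sum_\lambda\lambda^\alpha\bar P_\lambda$ with eigenvalue $c\lambda^\alpha$. Hence the $\bar P_\lambda/c$ are mutually orthogonal projections. This gives $E_0(s')=-s'\log c$ for all $s'$, which contradicts $R_\infty<C$.
\end{proof}

We split $H$ by invariant projections that depend on a threshold $\nu>0$. Put
\begin{equation}\label{eq:F}
F_z:=\{MA_n>\nu z^\alpha\},\qquad \Omega_n:=M^{1+s}Z^n .
\end{equation}

\begin{lemm}[Spectral Splitting]\label{lemm:split}
Let $0<s\le1$. The following bounds hold uniformly in $M$ and $\nu$.
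\begin{itemize}
\item[(i)] $\tau[FH]\lesssim\Omega_n\nu^{-s}n^{-1/2}$.
\item[(ii)] $\tn{F^\perp HF^\perp}^2\lesssim\Omega_n\E[\e^{-s\Sigma_n}\min\{\e^{\Sigma_n},\nu\}]$.
\item[(iii)] If $s<1$, then $\tn{F^\perp HF^\perp}^2\lesssim\Omega_n\nu^{1-s}b_n^{-1}n^{-1/2}$.
\item[(iv)] $\tn{F\Pi H^{1/2}}^2\lesssim\Omega_n\nu^{-s}\Tr[\sigma^{\otimes n}\Pi]$ for every projection $\Pi$ independent of $z$.
\end{itemize}
\end{lemm}
\noindent See Appendix~\ref{app:split} for the proof.

\section{Proof of the Main Result}\label{sec:proof}

We first prove Theorem~\ref{theo:order}, because it fixes the scale against which the error terms in Theorem~\ref{theo:exact} are measured.

\subsection{The order of the pre-factor}

\begin{lemm}[Random Coding]\label{lemm:rc}
Let $\delta^2=M\tn{Fk(W_\bx)F}^2$, which does not depend on $\bx$. A random code satisfies
\[
(\E\,\cE)^{1/2}\le N(FHF)+4\tn{F^\perp HF^\perp}+5\delta .
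\]
\end{lemm}
\begin{proof}
Let $B_0=T^\dagger FT$. Since $B_0\ge0$, we have $\tn{\Delta_-}\le\tn{\Delta-B_0}$. By Lemma~\ref{lemm:gram} and \eqref{eq:lip},
\[
\sqrt\cE\le N(B_0)+4\tn{\Delta-B_0}\le N(FHF)+\tn{F(TT^\dagger-H)F}+4\tn{\Delta-B_0}.
\]
The family $F(TT^\dagger-H)F$ is a sum of $M$ independent centred terms, so its mean square norm is at most $\delta^2$. The diagonal blocks of $\Delta-B_0$ are those of $-B_0$, and they contribute $\delta^2$ to the squared norm. Its off-diagonal blocks are $k(W_{\bx_m})^{1/2}F^\perp k(W_{\bx_{m'}})^{1/2}$. Each has mean square norm $M^{-2}\tn{F^\perp HF^\perp}^2$. Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:order}]
Put $\Lambda_n:=\Omega_nb_n^{-s}n^{-1/2}$. Since $M^sZ^n\sim\e^{-n\Esp(R)}$, we have to compare $M\epsilon^*$ with $\Lambda_n$.

Let $R>\Rcr$, so that $s<1$. For $\nu=\eta b_n$, Lemma~\ref{lemm:split} gives
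\begin{equation}\label{eq:HL}
\tau[FH]\lesssim\eta^{-s}\Lambda_n,\qquad\tn{F^\perp HF^\perp}^2\lesssim\eta^{1-s}\Lambda_n .
\end{equation}
Both $N(FHF)^2$ and $\delta^2$ are at most $\tau[FH]$. Lemma~\ref{lemm:rc} with $\eta=1$ therefore yields $M\epsilon^*\lesssim\Lambda_n$. For the maximal error, start from $2M$ codewords and keep the better half.

For the lower bound we use the Nussbaum--Szko{\l}a inequality \cite{NS09}, as in \cite{CHT17}. It states that, for positive semidefinite operators with spectral decompositions $\rho=\sum_ww\Pi^\rho_w$ and $\varsigma=\sum_uu\Pi^\varsigma_u$, and for $0\le\Pi\le1$,
\[
\Tr[\rho(1-\Pi)]+\Tr[\varsigma\Pi]\ge\tfrac12\textstyle\sum_{w,u}\min\{w,u\}\Tr[\Pi^\rho_w\Pi^\varsigma_u].
\]
Taking $\varsigma$ invariant and averaging over the messages gives
\begin{equation}\label{eq:meta}
\epsilon^*\ge\tfrac12\textstyle\sum_w\Tr[\bar P^{(n)}_w\min\{w,\varsigma\}]-\Tr[\varsigma]/M .
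\end{equation}
By Lemma~\ref{lemm:tilt}, $\E\Sigma_n\to0$. Let $\ell_0$ be as in Theorem~\ref{theo:local}(b) of Appendix~\ref{app:local}. Choose $\varsigma=(MA_n/\nu)^{1+s}$ with $\nu=4\e^{s\ell_0}\sqrt n$. By \eqref{eq:tilt},
\[
M\epsilon^*\ge\Omega_n\Big(\tfrac12\E[\e^{-s\Sigma_n};\Sigma_n\ge\log\nu]-\nu^{-1-s}\Big)\ge\tfrac14\e^{-s\ell_0}\,\Omega_n\nu^{-s}n^{-1/2}.
\]
This is the claim for nonsingular channels.

If $W$ is singular, the $\bar P^{(n)}_w$ have orthogonal supports, and $A_n/w^\alpha$ equals $\bar P^{(n)}_w$ on the support of the latter. Choose $\varsigma=\sum_ww\{M\bar P^{(n)}_w\ge4\}$. The subtracted term in \eqref{eq:meta} is then at most half of the first term. Hence $M\epsilon^*\ge\frac14\Omega_n\E[\e^{-s\Sigma_n};\Sigma_n\ge\log4]\gtrsim\Omega_nn^{-1/2}$.
\end{proof}

\subsection{Independent supports}

From now on the supports are independent. Consider the code of length one that lists every letter once, and denote its operators $T_0$ and $D$ by $\hat T$ and $\hat D$. Then $\hat T$ is invertible and $\hat T\hat T^\dagger=\sum_xP_x$. The operator $O:=(\sum_xP_x)^{-1}$ thus satisfies $\hat T^\dagger O\hat T=1$, that is,
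\begin{equation}\label{eq:dual}
P_xOP_{x}=P_x,\qquad P_xOP_{x'}=0\quad(x\ne x').
\end{equation}
Write $O_l$ for $O$ acting on the $l$-th factor of $\mathcal H^{\otimes n}$.

Given a code, let $\cP_l$ be the pinching of operators on $\mathcal K$ that deletes the block $(m,m')$ whenever $\bx_m$ and $\bx_{m'}$ differ in position $l$. If $Y$ acts trivially on the $l$-th factor, \eqref{eq:dual} gives
\begin{equation}\label{eq:pinch}
\cP_l(T^\dagger YT)=T^\dagger YO_lT .
\end{equation}
For $t\in\mathbb C$ define
\[
\cL_t=\prod_{l=1}^n\big((1-t)\,\mathrm{id}+t\cP_l\big),\qquad J_t=(1-t+tO)^{\otimes n}.
\]
The map $\cL_t$ multiplies the block $(m,m')$ by $(1-t)^d$, where $d$ is the Hamming distance between the two codewords. For $t\in[0,1]$ it is a mixture of pinchings, so it is positive, unital, trace preserving and self-adjoint. By \eqref{eq:pinch},
\begin{equation}\label{eq:key}
T^\dagger J_tT=\cL_t(T^\dagger T)=K+\cL_t(\Delta)\qquad(t\in\mathbb C).
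\end{equation}

\begin{lemm}[Separation]\label{lemm:sep}
For $s>0$, the number $\kappa:=\frac12(1-\Tr[\sigma O])$ is positive. Let $Q:=\{\frac1n\sum_lO_l\le1-\kappa\}$, which is invariant. There are $c_0,t_0\in(0,1)$, depending only on $W$ and $s$, such that
\begin{itemize}
\item[(i)] $\cL_t(T^\dagger QT)\le\e^{-\kappa nt/2}\,T^\dagger T$ for every code and all $0\le t\le t_0$;
\item[(ii)] $\Tr[\sigma^{\otimes n}Q^\perp]\le\e^{-c_0n}$ and $\|k_z(W_\bx)^{1/2}Q\|_\infty^2\le\e^{-c_0n}$ for all $\bx$ and $z$.
\end{itemize}
\end{lemm}
\begin{proof}
Put $Y=\hat T\hat D^{\alpha/2}$ and $G=Y^\dagger Y$. Then $YY^\dagger=|\mathcal X|A$, and $Y^\dagger OY=\hat D^\alpha$ is the block-diagonal part of $G$. By H\"older's inequality,
\[
\Tr[\sigma O]=\frac{\Tr[G^s\hat D^\alpha]}{\Tr G^{1+s}}\le\frac{\|\hat D^\alpha\|_{1+s}}{\|G\|_{1+s}} .
\]
The block-diagonal part is an average of unitary conjugates of $G$, and the norm is strictly convex. So the ratio is below one unless $G$ is block diagonal. In that case the outputs are orthogonal and $R_\infty=C$. Hence $\kappa>0$.

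For $t\ge0$ and any set $I$ of positions, $Q\le\e^{nt(1-\kappa)}\prod_{l\notin I}\e^{-tO_l}$. Conjugate by $T$, apply $\prod_{l\in I}\cP_l$, and use \eqref{eq:pinch}. Averaging over a set $I$ that contains each position independently with probability $t$ gives
\[
\cL_t(T^\dagger QT)\le\e^{nt(1-\kappa)}\,T^\dagger\big((1-t)\e^{-tO}+tO\big)^{\otimes n}T .
\]
The operator in parentheses equals $1-t$ up to terms of order $t^2$. It is therefore at most $\e^{-t+\kappa t/2}$ for small $t$, which proves (i). The first bound in (ii) is Hoeffding's inequality. The second is (i) with $t=t_0$ for a code with the single codeword $\bx$.
\end{proof}

Put $\zeta:=\tn{FQ^\perp H^{1/2}}$. With $k=k_z(W_\bx)$, write $k^{1/2}Fk^{1/2}=(k^{1/2}Q)(Fk^{1/2})+(k^{1/2}Q^\perp F)k^{1/2}$. By Lemma~\ref{lemm:sep}(ii) and invariance, $\delta\le\e^{-c_0n/2}\tau[FH]^{1/2}+\zeta$. For $s\le1$, Lemmas~\ref{lemm:split} and~\ref{lemm:sep} now give
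\begin{equation}\label{eq:small}
\delta^2+\zeta^2\lesssim\Omega_n\nu^{-s}\e^{-c_0n}.
\end{equation}

The next lemma finds, inside the Gram matrix of any code, a positive part that is essentially at least as large as for a random code.

\begin{lemm}[Symmetrization]\label{lemm:B}
For every code and every admissible $f$, the family $B:=T^\dagger QFQT$ satisfies
\[
\tau[B]\le2\tau[FH]+2\zeta^2,\qquad N_f(B)\ge N_f(H)-\tn{F^\perp HF^\perp}-2\zeta .
\]
\end{lemm}
\begin{proof}
Averaging $TT^\dagger$ under conjugation by the unitaries $V_{g_1}\otimes\dots\otimes V_{g_n}$ gives $H$, while $F$ and $Q$ are invariant. Hence $\tau[B]=\tn{FQH^{1/2}}^2$, which implies the first bound. By convexity and \eqref{eq:lip},
\[
N_f(B)=N_f(FQTT^\dagger QF)\ge N_f(FQHQF)\ge N_f(FHF)-2\zeta .
\]
It remains to apply \eqref{eq:cut}.
\end{proof}

We must still show that the rest of the Gram matrix cannot cancel $B$. The argument differs on the two sides of $\Rcr$.

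\subsection{Rates above the critical rate}

Let $\Rcr<R<C$ and $s=|\Esp'(R)|$. Fix $\eta>0$ and take $\nu=\eta b_n$. Lemma~\ref{lemm:rc}, with \eqref{eq:cut}, \eqref{eq:HL} and \eqref{eq:small}, gives
\begin{equation}\label{eq:up}
\sqrt{M\epsilon^*}\le(\E\,\cE)^{1/2}\le N(H)+\big(c\eta^{(1-s)/2}+o(1)\big)\sqrt{\Lambda_n},
\end{equation}
where $c$ does not depend on $\eta$.

For the converse take an optimal code, so that $\cE=M\epsilon^*\lesssim\Lambda_n$. Let $X=B(1+B)^{-1}=\phi'(B)$, and define a positive functional by $\omega(Y)=\tau[XT^\dagger YT]$. Note that $\Delta-B\ge T^\dagger Q^\perp T-K$. Lemma~\ref{lemm:gram}(ii) and the tangent inequality for the convex functional $N^2$ at $B$ give
\begin{equation}\label{eq:tangent}
\cE\ge N(\Delta)^2\ge N(B)^2+\tau[X(\Delta-B)]\ge N(B)^2+\omega(Q^\perp)-\tau[XK].
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\omega(Q^\perp)\ge\tau[XK]-o(\Lambda_n).
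\end{equation}
Below, $c_\eta$ denotes constants that depend only on $W$, $R$ and $\eta$, and $n$ is large.

For $t\in[0,1]$ put $X_t=\cL_t(X)$. Then $0\le X_t\le1$, and $\tau[X_t]=\tau[X]\le\tau[B]\le c_\eta\Lambda_n$ by Lemma~\ref{lemm:B}. By \eqref{eq:key},
\[
\omega(J_t)=\tau[XK]+\tau[X_t\Delta].
\]
Since $|y|\le1+4\phi(y)$ for $y>-1$, these integrals converge absolutely, and
\begin{equation}\label{eq:Jup}
\omega(J_t)\le2\tau[X]+4\tau[\phi(\Delta)]\le c_\eta\Lambda_n\qquad(0\le t\le1).
\end{equation}
Next, $X\le B\le T^\dagger QT$. For $t\le t_0$, Lemma~\ref{lemm:sep}(i) therefore gives $X_t\le\e^{-\kappa nt/2}(1+\Delta)$. As $y^2\le2\phi(y)$ for $y\le0$, it follows that
\[
\tau[X_t\Delta_-^2]\le\e^{-\kappa nt/2}\tn{\Delta_-}^2\le4\e^{-\kappa nt/2}\cE .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Jlow}
\omega(J_t)\ge\tau[XK]-\big(\tau[X_t]\,\tau[X_t\Delta_-^2]\big)^{1/2}\ge\tau[XK]-c_\eta\e^{-\kappa nt/4}\Lambda_n .
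\end{equation}

Fix an integer $L\ge1$ and let $t=L/n$. The operator $J_t$ commutes with $Q$. On the range of $Q$ we have $J_t\le\exp(t\sum_l(O_l-1))\le\e^{-\kappa L}$. On the range of $Q^\perp$ we use $y\le1+y^L/L$ for $y\ge0$. Moreover $J_t^L\le2J_{Lt}$ for large $n$, because the logarithms of their single-letter factors differ by at most a constant times $n^{-2}$. Altogether,
\[
J_t\le Q^\perp+\e^{-\kappa L}J_0+\tfrac2LJ_{Lt}.
\]
Applying $\omega$ and using \eqref{eq:Jup} and \eqref{eq:Jlow}, we obtain
\[
\omega(Q^\perp)\ge\tau[XK]-c_\eta\big(\e^{-\kappa L/4}+L^{-1}\big)\Lambda_n
\]
for large $n$. Since $L$ is arbitrary, \eqref{eq:claim} follows.

Now \eqref{eq:tangent}, \eqref{eq:claim} and Lemma~\ref{lemm:B} yield
\[
N(H)\le\sqrt{M\epsilon^*}+\big(c\eta^{(1-s)/2}+o(1)\big)\sqrt{\Lambda_n}.
\]
Combine this with \eqref{eq:up} and with $\Lambda_n\lesssim M\epsilon^*$ from Theorem~\ref{theo:order}. Letting $n\to\infty$ and then $\eta\to0$ proves Theorem~\ref{theo:exact} for $\Rcr<R<C$.

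\subsection{Rates below the critical rate}

Let $R=\Rcr-\gamma$ and fix $s=1$. Then $Q$, $\kappa$ and $c_0$ do not depend on $\gamma$. The relevant eigenvalues of $B$ are now exponentially small, so we need an exponentially accurate substitute for \eqref{eq:claim}. It comes from imaginary values of $t$ in \eqref{eq:key}.

\begin{lemm}[Positive Filter]\label{lemm:filter}
There is a $\gamma_0>0$, depending only on $W$, such that the following holds for $0<\gamma<\gamma_0$ and large $n$. There are an operator $\Theta\ge q_nQ$ with $q_n\to1$ and a number $\mu_0\in[0,\e^{-3\gamma n}]$ such that, for every code,
\[
T^\dagger\Theta T=\mu_0K+\cM(\Delta).
\]
Here $\cM$ is a linear map with $\|\cM(Y)\|_2\le\|Y\|_2$ and $\|\cM(Y)\|_1\le\e^{\gamma n/4}\|Y\|_1$ for all $Y$.
\end{lemm}
\noindent The construction is in Appendix~\ref{app:filter}.

Set $R_*=\Rcr-\min\{\gamma_0,\,c_0/2,\,(\Rcr-R_\infty)/2\}$ and let $R\in(R_*,\Rcr)$. Since $\frac2\pi\int_0^\infty k_z(w)k_z(w')\dd z=\frac{ww'}{w+w'}$,
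\begin{equation}\label{eq:H2}
\tn H^2=M^2\sum_{w,w'}\frac{ww'}{w+w'}\Tr\big[\bar P^{(n)}_w\bar P^{(n)}_{w'}\big]=\frac{\Omega_n}2\,\E\sech(\Sigma_n'/2)\gtrsim\frac{\Omega_n}{\sqrt n}.
\end{equation}
For the last step, note that $\xi'$ is symmetric. It either vanishes identically or falls under Theorem~\ref{theo:local}(b). Such harmonic means are known to control binary discrimination up to constants \cite{CL26}.

Call a quantity \emph{negligible} if its ratio to $\Omega_n$ is exponentially small. By \eqref{eq:H2}, a negligible quantity is $o(\tn H^2)$. Choose $\nu=\e^{-2\gamma n}$. By \eqref{eq:small}, $\delta^2$ and $\zeta^2$ are negligible. Since $\E\Sigma_n=-\gamma n+o(1)$, Lemma~\ref{lemm:split}(ii) and Hoeffding's inequality show that
\[
\tn{F^\perp HF^\perp}^2\lesssim\Omega_n\big(\e^{-\gamma n/2}+\Pr\{\Sigma_n<-3\gamma n/2\}\big)
\]
is negligible too. Lemma~\ref{lemm:rc}, Eq.~\eqref{eq:cut} and the bound $\phi(y)\le y^2/2$ for $y\ge0$ then give
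\begin{equation}\label{eq:up2}
M\epsilon^*\le\E\,\cE\le MU_n(R)+o(\tn H^2)\le\big(\tfrac12+o(1)\big)\tn H^2 .
\end{equation}

For the converse let $h=\e^{-\gamma n/2}$, and let $\psi$ be the admissible function with $\psi'(y)=\min\{y,h\}$ for $y\ge0$. For $s'>1$ and $y\ge0$ we have $0\le y^2/2-\psi(y)\le h^{1-s'}y^{1+s'}$. Let $\alpha'=1/(1+s')$ and let $\lambda_0$ be the least nonzero eigenvalue of $W_x$. Then $k_z(w)\le w^{\alpha'}\min\{\lambda_0^{-n\alpha'},z^{-\alpha'},z^{-2}\}$, and so
\[
\Tr H_z^{1+s'}\le M^{1+s'}\e^{-nE_0(s')}\min\{\lambda_0^{-n},\,z^{-1},\,z^{-2(1+s')}\}.
\]
Integration over $z$ gives
\[
\tfrac12\tn H^2-N_\psi(H)^2\lesssim n\,\Omega_n\exp\big\{n\big[(s'-1)(R+\gamma/2)-E_0(s')+E_0(1)\big]\big\}.
\]
This is negligible for $s'$ close to $1$, because $R+\gamma/2<E_0'(1)$. By Lemmas~\ref{lemm:B} and~\ref{lemm:split}(i), every code therefore satisfies
\begin{equation}\label{eq:Blow}
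N_\psi(B)^2\ge\big(\tfrac12-o(1)\big)\tn H^2,\qquad\tau[B]\lesssim\e^{2\gamma n}\Omega_n .
\end{equation}

Fix $\varepsilon>0$ and take $\Xi$ from Lemma~\ref{lemm:gram}(ii). Let $\Delta'$ be the part of $\Delta+\Xi$ belonging to eigenvalues at most $\varepsilon$, and let $\Delta''=\Delta-\Delta'$. We have $y^2\le2(1+\varepsilon)\phi(y)$ for $y\le\varepsilon$, and $y\le2(1+1/\varepsilon)\phi(y)$ for $y>\varepsilon$. Hence
\[
\tn{\Delta'}^2\le2(1+\varepsilon)\cE,\qquad\tau[|\Delta''|]\le(3+2/\varepsilon)\cE .
\]
Let $X=\min\{B,h\}$. Since $B\le T^\dagger QT\le q_n^{-1}T^\dagger\Theta T$, Lemma~\ref{lemm:filter} gives
\begin{align*}
N_\psi(B)^2&=\tau[XB]-\tfrac12\tn X^2\\
&\le q_n^{-1}\Big(\mu_0\tau[B]+\tn X\tn{\Delta'}+h\e^{\gamma n/4}\tau[|\Delta''|]\Big)-\tfrac12\tn X^2\\
&\le q_n^{-1}\mu_0\tau[B]+q_n^{-2}(1+\varepsilon)\cE+q_n^{-1}\e^{-\gamma n/4}(3+2/\varepsilon)\cE .
\end{align*}
The first term is negligible by \eqref{eq:Blow}. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $M\epsilon^*\ge(\frac12-o(1))\tn H^2$. All members of \eqref{eq:up2} are thus asymptotically equal. Eq.~\eqref{eq:H2} now gives \eqref{eq:low} and $E(R)=E_0(1)-R$. This is less than $\Esp(R)$ because $E_0'(1)>R$. Theorem~\ref{theo:exact} is proved.\qed

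\begin{proof}[Proof of Corollary~\ref{coro}]
For a singular channel $\xi'=0$, which gives the first claim. Also, $H_z=\sum_wk_z(w)M\bar P^{(n)}_w$ is an orthogonal sum. The scalar case of \eqref{eq:bures} below reads $\frac2\pi\int_0^\infty\phi(uk_z(w))\dd z=w(\sqrt{1+u}-1)^2$. With \eqref{eq:tilt},
\[
U_n(R)=\frac1M\sum_ww\Tr\Big[\Big(\sqrt{1+M\bar P^{(n)}_w}-1\Big)^2\Big]=M^sZ^n\,\E\,g_s(\Sigma_n).
\]
Apply Theorem~\ref{theo:local}(c). Two integrations by parts give
\[
\int_{\mathbb R} g_s=\int_0^\infty\frac{(\sqrt{1+u}-1)^2}{u^{2+s}}\dd u=\frac1{2s(1+s)}\int_0^\infty\frac{u^{-s}\dd u}{(1+u)^{3/2}}=\frac{\Gamma(1-s)\Gamma(s+\frac12)}{\sqrt\pi\,s(1+s)}.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

Between $\Rcr$ and $C$, Theorem~\ref{theo:order} shows that the order \eqref{eq:CHT} is exact for all nonsingular symmetric channels. For the singular ones, which include all pure-state channels, it is too small by a factor of order $n^{|\Esp'(R)|/2}$. With independent supports, Theorem~\ref{theo:exact} shows that no code improves on random coding even by a constant factor, and that this remains so slightly below $\Rcr$.

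The independence assumption holds for two distinct pure states and for any finite set of distinct coherent states. It also holds for $W_x\otimes|v_x\rangle\langle v_x|$, where $W$ is any symmetric channel and $|v_x\rangle=\sqrt{1-\varepsilon}\,|0\rangle+\sqrt\varepsilon\,|x\rangle$, with $0\notin\mathcal X$ and $\varepsilon>0$ arbitrarily small. It fails for full-rank outputs and for classical channels with confusable inputs, and we do not obtain the constant for those.

Three further questions remain. The single rate $R=\Rcr$ is not covered. The interval $(R_*,\Rcr)$ produced by the proof is short, and we do not know how far down \eqref{eq:low} holds. Finally, for nonsingular channels above $\Rcr$, we have not reduced the $n$-letter expression \eqref{eq:U} to a single-letter constant as in Corollary~\ref{coro}.

\appendix

\section{Local Estimates for Independent Sums}\label{app:local}

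\begin{theo}[\cite{Fel71,Sto65}]\label{theo:local}
Let $S_n$ be a deterministic number plus a sum of $n$ independent copies of a finitely valued random variable with variance $v>0$.
\begin{itemize}
\item[(a)] $\sup_y\Pr\{S_n\in[y,y+1]\}\le cn^{-1/2}$, where $c$ depends only on the law of the summands.
\item[(b)] If $\E S_n\to0$, there is an $\ell_0$ such that $\Pr\{S_n\in[y,y+\ell_0]\}\ge n^{-1/2}$ for large $n$ and all $|y|\le\log n$.
\item[(c)] Let $\E S_n\to0$, and let $g$ be continuous with exponentially decaying tails. If the summands are non-lattice, then $\sqrt{2\pi nv}\,\E g(S_n)=\int g+o(1)$. If they have maximal span $\varrho$ and $S_n\in y_n+\varrho\mathbb Z$, the integral is replaced by $\varrho\sum_jg(y_n+j\varrho)$.
\end{itemize}
\end{theo}
\noindent Items (a) and (b) are immediate from the Berry--Esseen theorem. Item (c) is the local limit theorem, with the tails of $g$ controlled by (a).

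\section{Proofs of the Remaining Lemmas}

\subsection{Proof of Lemma~\ref{lemm:gram}}\label{app:gram}

For $G'\ge0$ on $\mathcal K$, let
\[
\beta(G')=\Tr G'+\Tr D-2\Tr(D^{1/2}G'D^{1/2})^{1/2}
\]
be the squared Bures distance to $D$. By Uhlmann's theorem \cite{Uhl76}, it is the least value of $\|Y-Y'\|_2^2$ over maps from $\mathcal K$ into a common space with $Y^\dagger Y=G'$ and $Y'^\dagger Y'=D$. The minimum is attained by operators on $\mathcal K$ with $Y'=D^{1/2}$.

Put $S_z=D^{1/2}(D^2+z^2)^{-1/2}$. Then $\int_0^\infty S_z^2\dd z=\pi/2$, and
\[
\det\big(1+S_z(G'-D)S_z\big)=\frac{\det(1+z^{-2}D^{1/2}G'D^{1/2})}{\det(1+z^{-2}D^2)} .
\]
Since $\int_0^\infty\log(1+y/z^2)\dd z=\pi\sqrt y$, we obtain
\begin{equation}\label{eq:bures}
\beta(G')=\tau\big[\phi\big(S(G'-D)S\big)\big].
\end{equation}
For $G=D^{1/2}T_0^\dagger T_0D^{1/2}$ we have $S(G-D)S=\Delta$, so $\beta(G)=\tau[\phi(\Delta)]$.

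Choose $Y$ with $Y^\dagger Y=G$ and $\|Y-D^{1/2}\|_2^2=\beta(G)$. Then $Y=UT_0D^{1/2}$ for a partial isometry $U:\mathcal H^{\otimes n}\to\mathcal K$ that is isometric on the range of $T_0$. Decode by applying $U$ and measuring the block index. The total error is the squared $2$-norm of the off-diagonal part of $Y$. Hence $\cE\le\beta(G)$.

Conversely, take an optimal POVM, and let $Y$ be the block operator with entries $\Pi_{m'}^{1/2}W_{\bx_m}^{1/2}$. Then $Y^\dagger Y=G$. Its diagonal part $Y_{\rm d}$ satisfies $\|Y-Y_{\rm d}\|_2^2=\cE$. The operator $D'=D-Y_{\rm d}^\dagger Y_{\rm d}$ is positive semidefinite with trace $\cE$. Compare the column $(Y_{\rm d};\sqrt{D'})$ first with $(Y;0)$ and then with $(Y;\sqrt{D'})$. This gives $\beta(G)\le2\cE$ and $\beta(G+D')\le\cE$. Items (i) and (ii) follow, with $\Xi=SD'S$.

For (iii), let $0<u\le\frac12$ and let $j_z(u)$ be the number of eigenvalues of $\Delta_z$ below $u-1$. Congruence by $(2uK_z)^{-1/2}$ shows that $j_z(u)$ is the number of negative eigenvalues of
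\[
\frac{T_0^\dagger T_0}{2u}-\frac12+\frac{z'^2}2D^{-2},\qquad z'=z\sqrt{\frac{1-u}u}.
\]
Replacing $1/(2u)$ by $1$ can only decrease this operator. Hence $j_z(u)\le j_{z'}(\frac12)\le4\|(\Delta_{z'})_-\|_2^2$, and
\[
\frac2\pi\int_0^\infty j_z(u)\dd z\le4\sqrt{2u}\,\tn{\Delta_-}^2 .
\]
For $-1<y\le0$ we have $\phi(y)\le y^2+\int_0^{1/2}\mathbf 1[y<u-1]\,u^{-1}\dd u$. As $\int_0^{1/2}4\sqrt{2u}\,u^{-1}\dd u=8$, the negative eigenvalues contribute at most $9\tn{\Delta_-}^2$ to $\tau[\phi(\Delta)]$.\qed

\subsection{Proof of Lemma~\ref{lemm:split}}\label{app:split}

(i) Since $\int_0^yk_z(w)\dd z=w\arctan(y/w)$, Eq.~\eqref{eq:tilt} gives
\[
\tau[FH]=\tfrac2\pi\,\Omega_n\,\E\big[\e^{-s\Sigma_n}\arctan\big((\e^{\Sigma_n}/\nu)^{1+s}\big)\big].
\]
The function $\e^{-sy}\arctan\e^{(1+s)y}$ decays exponentially in both directions. Sum over unit intervals of $y=\Sigma_n-\log\nu$ and apply Theorem~\ref{theo:local}(a).

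(ii) From $k_z(w)\le(w/z)^\alpha$ we get
\begin{equation}\label{eq:HA}
H_z\le Mz^{-\alpha}A_n .
\end{equation}
Hence $\|F_z^\perp H_zF_z^\perp\|_2^2\le Mz^{-\alpha}\Tr[H_zF_z^\perp A_n]$. After the substitution $z=wy$, the integral of the right side is $M\sum_ww\Tr[\bar P^{(n)}_wg(MA_n/w^\alpha)]$, where
\[
g(u)=\int_0^\infty\frac{uy^{-\alpha}}{1+y^2}\,\mathbf 1[uy^{-\alpha}\le\nu]\dd y\lesssim\min\{u,\nu\}.
\]
Now apply \eqref{eq:tilt}.

(iii) For singular channels this follows from (ii) and Theorem~\ref{theo:local}(a). Let $W$ be nonsingular. Put $A_{(\theta)}=\sum_\lambda\lambda^{\alpha+\ii\theta}\bar P_\lambda$, $p=(s-1)/2$, and
\[
Z_\theta=\Tr\big[A^pA_{(\theta)}A^pA_{(\theta)}^\dagger\big]=\sum_{\lambda,\lambda'}(\lambda/\lambda')^{\ii\theta}(\lambda\lambda')^\alpha\Tr\big[A^p\bar P_\lambda A^p\bar P_{\lambda'}\big].
\]
The weights in this sum are nonnegative and add up to $Z$. Suppose that they vanish for all $\lambda\ne\lambda'$. Then $\bar P_\lambda A^p\bar P_{\lambda'}=0$ for these pairs, so $\bar P_\lambda A^{p+1}=\lambda^\alpha\bar P_\lambda A^p\bar P_\lambda$ is Hermitian. Thus $\bar P_\lambda$ commutes with $A$, and $W$ is singular, a contradiction. So $Z_\theta/Z$ is the characteristic function of a nonconstant random variable. There are therefore $c,\theta_0>0$ with $0\le Z_\theta\le Z\e^{-c\theta^2}$ for $|\theta|\le\theta_0$.

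Write $k_z(w)=(w/z)^\alpha g(\log(w/z))$, where now $g(u)=\e^{-\alpha u}/(1+\e^{-2u})\lesssim(1+u^2)^{-1}$. The Fej\'er kernel $u^{-2}\sin^2(\theta_0u/2)$ plus its translate by $\pi/\theta_0$ is at least a positive constant times $(1+u^2)^{-1}$. Hence $g(u)\le\int_{-\theta_0}^{\theta_0}m(\theta)\e^{\ii\theta u}\dd\theta$ for some bounded function $m$, and
\[
0\le H_z\le Mz^{-\alpha}\int_{-\theta_0}^{\theta_0}m(\theta)z^{-\ii\theta}A_{(\theta)}^{\otimes n}\dd\theta .
\]
The $2$-norm is monotone on positive operators, so Minkowski's inequality gives
\[
\tn{F^\perp HF^\perp}\lesssim M\int_{-\theta_0}^{\theta_0}\tn{z^{-\alpha}F^\perp A_{(\theta)}^{\otimes n}F^\perp}\dd\theta .
\]
Work in an eigenbasis of $A_n$, with eigenvalues $a_i$. The entry $(i,j)$ survives the compression when $z^\alpha\ge M\max\{a_i,a_j\}/\nu$. The integral of $z^{-2\alpha}$ over this range is
\[
\frac{(M\max\{a_i,a_j\}/\nu)^{s-1}}{2\alpha-1}\le\frac{(M/\nu)^{s-1}(a_ia_j)^p}{2\alpha-1}.
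\]
Therefore $\tn{z^{-\alpha}F^\perp A_{(\theta)}^{\otimes n}F^\perp}^2\lesssim(M/\nu)^{s-1}Z_\theta^n$. Integrating its square root over $\theta$ yields $\tn{F^\perp HF^\perp}^2\lesssim\Omega_n\nu^{1-s}/n$.

(iv) By \eqref{eq:HA},
\[
\tn{F\Pi H^{1/2}}^2\le\frac{2M}\pi\int_0^\infty z^{-\alpha}\Tr[\Pi F_z\Pi A_n]\dd z\lesssim M^{1+s}\nu^{-s}\Tr[\Pi A_n^s\Pi A_n].
\]
The last trace equals $\sum_{i,j}a_i^sa_j|\Pi_{ij}|^2$. By Young's inequality it is at most $\Tr[\Pi A_n^{1+s}]=Z^n\Tr[\sigma^{\otimes n}\Pi]$.\qed

\subsection{Proof of Lemma~\ref{lemm:filter}}\label{app:filter}

Let $\chi=\max\{1,\|O\|_\infty\}$. For $|a|\le\chi$, let $Y_a$ be a random variable with density $\frac1{2\chi}\e^{-|y|/\chi}(1+\frac a\chi\operatorname{sgn}y)$. It has mean $a$, second moment $2\chi^2$, and
\begin{equation}\label{eq:cf}
\E\,\e^{\ii\theta Y_a}=\frac{1+\ii a\theta}{1+\chi^2\theta^2}.
\end{equation}
All sums of such variables below have independent terms. For $\gamma<1$ put $\ell=\lceil2/\sin^2(\kappa/2)\rceil$ and $r=\lfloor\gamma n/(24\ell)\rfloor$. Define
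\[
p(y)=\Pr\big\{\mathrm{Bin}\big(\ell r,\sin^2(y/n)\big)\ge r\big\}=\sum_{|j|\le\ell r}p_j\e^{\ii\theta_jy},\qquad\theta_j=2j/n .
\]
Since $0\le p\le1$, we have $|p_j|\le1$. The union bound gives $p(y)\le2^{\ell r}(y/n)^{2r}$. For $y/n\in[-\pi/2,-\kappa/2]$ the binomial mean is at least $2r$, so $p(y)\ge1-2/r$ by Chebyshev's inequality. Set
\[
\Theta=\sum_j\frac{p_j\,J_{\ii\theta_j}}{(1+\chi^2\theta_j^2)^n},\qquad\cM=\sum_j\frac{p_j\,\cL_{\ii\theta_j}}{(1+\chi^2\theta_j^2)^n}.
\]

Consider a joint eigenvector of $O_1,\dots,O_n$ with eigenvalues $o_1,\dots,o_n$. By \eqref{eq:cf}, $\Theta$ acts on it as $\E\,p(\sum_lY_{o_l-1})\ge0$. If the vector lies in the range of $Q$, then $\frac1n\sum_lY_{o_l-1}$ has mean in $[-1,-\kappa]$ and variance at most $2\chi^2/n$. Chebyshev's inequality gives $\Theta\ge q_nQ$ with $q_n=1-2/r-8\chi^2/(\kappa^2n)\to1$.

Again by \eqref{eq:cf}, $\cM$ multiplies a block at Hamming distance $d$ by $\mu_d=\E\,p(Y^{(d)})$. Here $Y^{(d)}$ is a sum of $d$ copies of $Y_{-1}$ and $n-d$ copies of $Y_0$. As $0\le\mu_d\le1$, the map $\cM$ is a contraction for $\|\cdot\|_2$. Eq.~\eqref{eq:key} gives $T^\dagger\Theta T=\mu_0K+\cM(\Delta)$. Pinchings contract the trace norm, so $\|\cL_t(Y)\|_1\le(1+2|t|)^n\|Y\|_1$. Hence
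\[
\|\cM(Y)\|_1\le(2\ell r+1)\e^{4\ell r}\|Y\|_1\le\e^{6\ell r}\|Y\|_1\le\e^{\gamma n/4}\|Y\|_1 .
\]

It remains to bound $\mu_0$. Let $\vartheta=\chi^{-1}\sqrt{r/n}$. We have $y^{2r}\le2(2r/(\e\vartheta))^{2r}\cosh(\vartheta y)$ and $\E\cosh(\vartheta Y^{(0)})=(1-r/n)^{-n}\le\e^{2r}$. Thus $\E[(Y^{(0)})^{2r}]\le2(4\chi^2rn)^r$, and
\[
\mu_0\le2\big(2^{\ell+2}\chi^2r/n\big)^r .
\]
Choose $\gamma_0$ so that $2^{\ell+2}\chi^2\gamma_0/(24\ell)=\e^{-96\ell}$. For $\gamma<\gamma_0$ we get $\mu_0\le2\e^{-96\ell r}$, which is at most $\e^{-3\gamma n}$ for large $n$.\qed

\end{document}
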